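# The Age of the Stalest Client in Timely Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the federated learning model of Buyukates and Ulukus, in which $n$ identical clients have exponential availability times of mean $A$, a fixed computation time $c>0$, exponential uplink delays of mean $B$, and instantaneous downlinks. Their earliest-$k$-of-$m$ scheme keeps the average age of a client bounded. We determine how far this guarantee extends to all clients at once by minimizing the time-average age of the stalest client, with no cap on the number of concurrent clients. Over synchronous policies, even those that know all future delays, the minimum is $\frac{A+3B}{2}\ln n$ if $A\ge B$, and $(A+B)\ln n+\sqrt{2\kappa(B-A)\ln n}$ if $A<B$, up to $O(\ln\ln n)$, where $\kappa$ is explicit. The earliest-$k$-of-$m$ scheme attains it with suitable thresholds, but no synchronous policy with bounded average age attains even the leading constant. Over all causal protocols, we find the whole trade-off between the average age and the stalest age to the same accuracy. Asymptotically, the stalest age of the best-tuned scheme can be improved by a factor of at most $2$, and by exactly $2$ when $A=B$.

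## I. Introduction

In federated learning (FL), a parameter server (PS) trains a model from updates that clients compute on their own data [1]. When these data change quickly, the updates must also be fresh. Buyukates and Ulukus [2] study this requirement through the age of information. In each iteration of their $(m,k)$ scheme, the PS gathers $m$ available clients and keeps the first $k$ answers. They compute the average age of a client and show that it stays bounded in $n$ when $m=\alpha n$ and $k=\beta m$ for fixed $\alpha,\beta\in(0,1)$.

An average does not say whether the model has missed someone. Suppose that a road closes at noon and only a few drivers, unknown to the PS, pass it. The PS can be sure to have heard of the closure only when every client has delivered an update generated after noon. This delay is governed by the largest of the $n$ ages, which we call the *stalest age*. A coupon collector argument suggests that it grows like $\ln n$. That argument does not identify the best protocol, or say whether both ages can be small together.

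The earliest-$k$ rule comes from multicast networks [3]. The analysis of [2] has been extended to hierarchical FL [4] and to reporting deadlines [5], and age has been used to select clients [6], [7]. These works analyze or tune particular families of schemes. Adaptive multicast preemption is studied for the average age in [8], and synchronous and asynchronous methods are compared in optimization time in [9]. Maximum-age criteria appear for flows sharing a queue [10], for two sources sharing a processor [11], and, as the related age of collection, for multiple access [12]. To our knowledge, no earlier work bounds the stalest age over all policies in the model of [2].

In this work, we solve this problem for two classes of policies. For arbitrary causal protocols, we prove two inequalities between the average age and the stalest age that hold for every $n$. A protocol that releases the clients in pulses meets the larger of the two bounds up to $O(\ln\ln n)$. For synchronous policies, we show that the $(m,k)$ scheme is optimal to the same accuracy, with thresholds that change abruptly at $A=B$. If availability is slower than the uplink, it is optimal to wait for everyone. If it is faster, it is optimal to leave out a fraction $e^{-\Theta(\sqrt{\ln n})}$ of the clients in each iteration.

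## II. System Model

We use the delay model analyzed in [2]. A client that is *away* offers itself at the points of a Poisson process of rate $\lambda$. If the PS accepts an offer, the client is *ready*, and it remains so until the PS starts it. The downlink is instantaneous. The update is generated $c>0$ time units after the start and is delivered after an exponential delay of rate $\mu$ (written $\tilde\mu$ in [2]). The client is then away again. The PS may also dismiss a client, which discards its work and makes it away. All offer processes and delays are independent, and any number of clients may work at once.

A *protocol* is any causal, possibly randomized, rule for accepting, starting and dismissing clients. At time $0$ all clients are ready and have age zero. We write
$$A=\frac1\lambda,\quad B=\frac1\mu,\quad D=A+B,\quad L=\ln n,\quad \kappa=c+A\ln\frac DA+B\ln\frac DB,$$
and $H_n=\sum_{i\le n}1/i$. Asymptotic statements are for $n\to\infty$ with $\lambda,\mu,c$ fixed, and their constants depend only on these three parameters.

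Let $u_j(t)$ be the generation time of the latest update delivered by client $j$, and let $\Delta_j(t)=t-u_j(t)$. The average age, which is the metric of [2], and the stalest age are
$$\Delta=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\frac1n\sum_j\Delta_j(t)\,dt,\qquad W=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\max_j\Delta_j(t)\,dt .$$
We write $\Delta_T$ and $W_T$ for these quantities before the limit.

Let $\sigma_j(s)=\inf\{t:u_j(t)\ge s\}$, and call $\sigma(s)=\max_j\sigma_j(s)$ the *cover time* of $s$. Computing the area of $\{(s,t):u_j(t)<s\le t\le T\}$ in two ways, and doing the same for $\min_j u_j$, gives
$$\int_0^T\Delta_j(t)\,dt=\int_0^T(\sigma_j(s)\wedge T-s)\,ds,\qquad \int_0^T\max_j\Delta_j(t)\,dt=\int_0^T(\sigma(s)\wedge T-s)\,ds. \tag{1}$$

A *synchronous policy* works in iterations, as in [2]. In iteration $i$, the PS recruits clients for a time $a_i$ and starts them together. Their updates are generated at time $g_i$. The PS collects for a time $b_i$ and dismisses the rest, so that $g_{i+1}=g_i+b_i+a_{i+1}+c$.

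Let $Z_{ij}$ and $X_{ij}$ be independent exponentials with means $A$ and $B$. Client $j$ can deliver in iteration $i$, at time $g_i+X_{ij}$, only if
$$Z_{ij}\le a_i\quad\text{and}\quad X_{ij}\le b_i. \tag{2}$$
By memorylessness, a causal synchronous policy is a protocol. For lower bounds we also allow *clairvoyant* synchronous policies, whose durations may depend on the entire array $(Z_{ij},X_{ij})$. In the $(m,k)$ scheme, $a_i$ is the $m$th smallest availability time and $b_i$ is the $k$th smallest delay among the recruited clients.

## III. Age Analysis of General Protocols

Slow uplinks force the stalest age above the average age. Slow availability has a different effect: a PS that keeps the average age small leaves many clients away at a typical moment, and the last of them takes long to return. Theorem 1 quantifies both effects.

**Theorem 1.** *For every $n$ and every protocol,*
$$W\ge\Delta+B(H_n-1)\qquad\text{and}\qquad W+\Delta\ge A\ln(n/6). \tag{3}$$

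**Proof:** We may assume $W<\infty$. Fix $s\in(0,T)$ and order the $\sigma_j(s)$ as $\sigma_{(1)}\le\dots\le\sigma_{(n)}$. Between $\sigma_{(i)}$ and $\sigma_{(i+1)}$, the remaining clients deliver at total rate at most $(n-i)\mu$. Hence
$$\Pr[\sigma(s)\le T]\le\Pr[\sigma_{(i+1)}\le T]\le(n-i)\mu\,\mathbb E[\sigma_{(i+1)}\wedge T-\sigma_{(i)}\wedge T].$$
Multiplying by $Bi/(n(n-i))$ and summing over $1\le i<n$, we get
$$\mathbb E\Big[\sigma(s)\wedge T-\frac1n\sum_j\sigma_j(s)\wedge T\Big]\ge B(H_n-1)\Pr[\sigma(s)\le T].$$
The set $\{s\le T:\sigma(s)>T\}$ is an interval ending at $T$. By (1), its expected length is at most $\sqrt{2TW_T}=o(T)$. Integrating over $s$ proves the first inequality.

For the second, let $N(s)$ be the number of clients away at time $s$. Each of them must make a new offer before $\sigma(s)$. The maximum of $N$ exponentials of mean $A$ has mean $AH_N$, and truncating it at $T-s$ loses at most $nAe^{-\lambda(T-s)}$. Thus
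$$W_T\ge\frac AT\,\mathbb E\int_0^TH_{N(s)}\,ds-\frac{nA^2}{T}. \tag{4}$$

To relate $N$ to the ages, define
$$S=\sum_je^{-\lambda\Delta_j},\quad R=S-N,\quad \rho=\frac{(R+1)_+}{N+1},\quad \psi(N)=\frac{H_{N+1}}{(N+1)(N+2)},$$
and the bounded potential $\Phi=\psi(N)R_+^2$. The function $\psi$ is decreasing. A delivery or dismissal raises $N$ by one and $S$ by at most one, so it does not increase $\Phi$. Between events, $S'=-\lambda S$. An acceptance changes $(N,R)$ to $(N-1,R+1)$, does not decrease $\Phi$, and occurs at rate at most $\lambda N$. The drift of $\Phi$, divided by $\lambda$, is therefore at most
$$\frac{H_N}{N+1}(R+1)_+^2-\psi(N)\big(NR_+^2+2SR_+\big).$$
If $R>0$, substituting $S=R+N$ turns this into
$$-\rho^2+\frac{H_{N+1}}{N+1}\Big(1+\frac{4R}{N+2}\Big)\le1+4\rho-\rho^2.$$
If $R\le0$, it is at most $1$, and the same bound holds because $\rho\le1$.

Since $1+4\rho-\rho^2\le17-4\rho$, Dynkin's formula shows that the average of $\mathbb E\rho$ over $[0,T]$ is at most $5$ for large $T$. We also have $H_N\ge\ln(N+1)$ and $S\le(N+1)(1+\rho)$. Jensen's inequality gives $\ln S\ge L-\frac\lambda n\sum_j\Delta_j$. Hence
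$$AH_N+\frac1n\sum_j\Delta_j\ge AL-A\ln(1+\rho).$$
We average this inequality, use the concavity of the logarithm, and apply (4). ∎

Next, we construct a matching protocol. The *pulsed protocol* with period $P$ accepts every offer and dismisses no one. It starts a ready client at once, unless that client has already been started in the current period $[iP,(i+1)P)$. Most clients thus start together, and a late client delays only itself. That deliberate waiting can lower the age of one source is known from [13]. Here, waiting serves to align the away times of different clients.

**Theorem 2.** *Let $M=\max\{A,B\}$. Uniformly in $P\ge3M\ln L$, the pulsed protocol has*
$$\Delta=\frac P2+O(1),\qquad W\le\max\Big\{BL+\frac P2,\ AL-\frac P2\Big\}+O(\ln L).$$
*If $A>B$ and $P=(A-B)L$, the last error term is $O(1)$.*

**Proof:** Fix a client, and let $Q_i$ be the time from $iP$ to its first start at or after $iP$. Then $Q_0=0$ and
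$$Q_{i+1}\le(Q_i+V_i-P)_+,$$
where the $V_i$ are i.i.d. copies of $V=c+X+Z$, and $X,Z$ are independent exponentials of means $B,A$. In a period without a start, $V_i$ is an unused independent copy. Unrolling this Lindley recursion shows that $Q_i$ is stochastically at most $Q=\sup_{r\ge0}(V_1+\dots+V_r-rP)$. For $s\in((i-1)P,iP]$,
$$\sigma_j(s)\le iP+Q_i+c+X', \tag{5}$$
where the uplink delay $X'$ is independent of $Q_i$.

Put $\theta=(1-1/L)/M$. Then $\mathbb Ee^{\theta X}$ and $\mathbb Ee^{\theta Z}$ are at most $L$, so
$$\varphi:=\mathbb Ee^{\theta(V-P)}=O(L^2)e^{-\theta P}\le\tfrac12$$
for large $n$. Thus $\mathbb EQ\le\sum_{r\ge1}\varphi^r/\theta=O(1)$, and (1) and (5) give $\Delta\le P/2+O(1)$. A client generates at most $T/P+1$ updates by time $T$, so the Cauchy–Schwarz inequality gives $\Delta\ge P/2$.

For the stalest age, we use
$$\Pr[Q+X'>y]\le e^{-y/B}+\sum_{r\ge1}\Pr[V_1+\dots+V_r+X'>y+rP]. \tag{6}$$
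The $r$th term is at most $L\varphi^re^{-\theta y}$, so the sum is $O(L^3)e^{-\theta(y+P)}$. By a union bound, the maximum of $Q_i+X'$ over the clients has mean at most $\max\{BL,ML-P\}+O(\ln L)$. Together with (1) and (5), this proves the bound on $W$.

Finally, let $A>B$ and $P=(A-B)L$. Conditioning on the two uplink delays shows that the term $r=1$ is $O(1)e^{-(y+P)/A}$. The later terms sum to $O(L^5)e^{-\theta(y+2P)}$. At $y=BL+z$ with $z\ge0$, the right side of (6) is therefore $O(e^{-\theta z}/n)$. The maximum then has mean at most $BL+O(1)$. ∎

**Corollary 1.** *Up to $O(\ln\ln n)$ in each coordinate, the lower boundary of the achievable pairs $(\Delta,W)$ is $W=\max\{BL+\Delta,\,AL-\Delta\}$. The infimum of $W$ over all protocols is*
$$W^*=\begin{cases}\frac{A+B}2L+O(1),&A>B,\\ BL+O(\ln L),&A\le B.\end{cases}$$

**Proof:** The lower bounds are the inequalities in (3) and their sum. For a target average age $\delta\ge0$, take $P=2\delta+3M\ln L$ in Theorem 2. For $W^*$, take $P=(A-B)L$ if $A>B$, and $\delta=0$ otherwise. ∎

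By (3), protocols with bounded average age have $W\ge ML-O(1)$. The fully asynchronous protocol, which starts every client as soon as it returns, attains this up to $O(\ln L)$. Its average age does not depend on $n$. Since the starts of a client are at least $c$ apart, the time $Q'$ from any fixed moment to its next start satisfies $\mathbb Ee^{\theta Q'}\le1+\mathbb Ee^{\theta V}/(1-e^{-\theta c})=O(L^2)$. The same union bound then applies.

## IV. Age Analysis of Synchronous Policies

An iteration with fixed durations $(a,b)$ misses a given client with probability
$$e^{-x(a,b)}=q_a+q_b-q_aq_b,\qquad q_a=e^{-a/A},\quad q_b=e^{-b/B}.$$
We call $x=x(a,b)$ the *exponent* of the iteration. Both $q_a$ and $q_b$ are at most $e^{-x}$, so $q_a+q_b\le e^{-x}(1+e^{-x})$. By concavity,
$$\frac AD\ln\frac{Dq_a}A+\frac BD\ln\frac{Dq_b}B\le\ln(q_a+q_b)\le-x+e^{-x}.$$
These facts give
$$a\ge Ax,\qquad b\ge Bx,\qquad a+b+c-Dx\ge h(x):=\max\{c,\ \kappa-De^{-x}\}. \tag{7}$$
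The inequalities in (7) remain true if $x$ is replaced by a smaller nonnegative number.

We first show that covering all clients needs a total exponent of nearly $L$, however the durations are chosen. Put
$$\ell=L-5\ln L,\qquad\Lambda=L^3,\qquad K_0=\lfloor\Lambda/c\rfloor+1.$$
Call an index $i$ *lucky* if some choice of durations for iterations $i,\dots,i+K_0-1$ has total exponent at most $\ell$ and lets every client satisfy (2) at least once. This is a property of the array $(Z_{ij},X_{ij})$ alone.

**Lemma 1.** *For large $n$, each index is lucky with probability at most $1/n$.*

**Proof:** Given such durations, round every $q_a$ and $q_b$ down to a multiple of $1/n$. The durations increase, possibly to infinity, so all clients are still covered. The product of the miss probabilities falls by at most $2K_0/n$, so it is at least $(L^5-2K_0)/n$. A fixed sequence with this property covers all $n$ clients with probability at most $e^{-(L^5-2K_0)}$. There are at most $(n+1)^{2K_0}=e^{O(L^4)}$ rounded sequences, and a union bound finishes the proof. ∎

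This leads to a deterministic problem. An *ideal schedule* is a two-sided sequence $(x_i,d_i)$ of period $\nu$, where $0\le x_i\le\ell$, the $x_i$ are not all zero, and $d_i\ge h(x_i)$. Its cumulative exponents $p_i$ and generation times $t_i$ satisfy
$$p_{i+1}=p_i+x_i,\qquad t_i-t_{i-1}=Bx_{i-1}+w_i,\qquad w_i=Ax_i+d_i.$$
Let $i^+$ be the last index with $p_{i^+}<p_i+\ell$, and let $i^-$ be the first index with $p_{i^-}>p_i-\ell$. For $s\in(t_{i-1},t_i]$, the ideal cover time is
$$\tau(s)=\tau_i:=t_{i^+}+B(p_i+\ell-p_{i^+})=t_i+B\ell+\sum_{i<j\le i^+}w_j .$$
The function $\tau$ is nondecreasing. Sums without limits run over one period. Let $\Pi=\sum(Dx_i+d_i)$ be the duration of a period, and let $J$ be the integral of $\tau(s)-s$ over a period.

**Lemma 2.** *For large $n$, every ideal schedule satisfies $J\ge\gamma\Pi$, where*
$$\gamma=\begin{cases}\frac{A+3B}2\,\ell,&A\ge B,\\ D\ell+\sqrt{2\kappa(B-A)\ell}-O(1),&A<B.\end{cases}$$
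*It also satisfies*
$$J\ge D\ell\Pi-\frac{A^2}2\sum x_i^2+Bc\ell\nu. \tag{8}$$

**Proof:** Let $r_i=p_{i^-}-p_i+\ell\in(0,\ell]$. We first show that
$$\sum x_ir_i\le\sum x_i^2. \tag{9}$$
Group the indices $i$ by the value $j$ of $i^-$. Each group is an interval, on which $r_i\le x_{j-1}$ and consecutive members satisfy $r_{i+1}=r_i-x_i$. The identity $2x_ir_i=x_i^2+r_i^2-(r_i-x_i)^2$ telescopes, so the sum of $2x_ir_i-x_i^2$ over the group is at most $x_{j-1}^2$. Summing over one period of $j$ proves (9).

By definition,
$$J=\sum_i(Bx_{i-1}+w_i)\Big(B\ell+\sum_{i<j\le i^+}w_j+\frac{Bx_{i-1}+w_i}2\Big).$$
Since $j\le i^+$ is equivalent to $i\ge j^-$, this rearranges to
$$J=B\ell\Pi+\frac{B^2}2\sum_ix_i^2+B\sum_jw_j\sum_{i=j^-}^jx_{i-1}+\frac12\sum_i\sum_{j=i^-}^{i^+}w_iw_j .$$
In the third term, the inner sum is $p_j-p_{j^--1}\ge\ell$. In the fourth, we use
$$w_iw_j\ge A^2x_ix_j+A(d_ix_j+d_jx_i),\qquad \sum_{j=i^-}^{i^+}x_j\ge2\ell-r_i.$$
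By symmetry, that term is at least $\sum(A^2x_i/2+Ad_i)(2\ell-r_i)$. Applying (9), we obtain for every real $\gamma$
$$J-\gamma\Pi\ge\sum_i\Big[D(D\ell-\gamma)x_i+\frac{D(B-A)}2x_i^2+(2D\ell-\gamma-Ar_i)\,d_i\Big]. \tag{10}$$

Taking $\gamma=D\ell$ and using $r_i\le\ell$ and $d_i\ge c$ gives (8).

If $A\ge B$, take $\gamma=(A+3B)\ell/2$. The first two terms in the bracket sum to $D(A-B)x_i(\ell-x_i)/2\ge0$, and the coefficient of $d_i$ is at least $D\ell/2$.

If $A<B$, put
$$G_0=\sqrt{2\kappa(B-A)\ell},\quad \ell'=\ell-\frac{G_0}D,\quad\eta=\frac{G_0}{\ell'},\quad\zeta=\frac{B-A}2-\frac{A\eta}D .$$
Take $\gamma=D\ell+G$ with $G=2\sqrt{\zeta\ell'(\kappa-1/\ell)}$. Since $\eta=\Theta(\ell^{-1/2})$, we have $\zeta>0$ and $G_0-O(1)\le G\le G_0$. The coefficient of $d_i$ in (10) is at least $D\ell'-Ar_i\ge B\ell-G_0\ge0$. We may thus replace $d_i$ by $d_i'=\min\{d_i,\eta x_i\}$. By (9), $\sum d_i'r_i\le\eta\sum x_i^2$, and so
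$$J-\gamma\Pi\ge D\sum_i\big(\zeta x_i^2-Gx_i+\ell'd_i'\big).$$
If $d_i'=\eta x_i$, then $\ell'd_i'=G_0x_i$ and the summand is nonnegative. Otherwise $x_i>c/\eta=\Theta(\sqrt\ell)$, so $d_i'=d_i\ge\kappa-1/\ell$. The summand is then nonnegative by the arithmetic–geometric mean inequality. ∎

We now return to an actual policy and cut time into frames of length $\Lambda$. Shift one frame to $[0,\Lambda)$ and renumber its generation times as $g_1<\dots<g_K$, where $0\le K\le K_0$. The frame is *good* if none of these iterations has a lucky index. Put
$$I=\int_0^\Lambda(\sigma(s)\wedge\Lambda-s)\,ds,\qquad x_i=\min\{\ell,x(a_i,b_i)\}.$$

**Lemma 3.** *For large $n$, if a frame is good and $I\le3DL\Lambda$, there is an ideal schedule whose period has the exponents $x_1,\dots,x_K,\ell$, with $\Pi\ge\Lambda$ and $J\le I+O(\Lambda)$.*

**Proof:** Let $\Gamma=D\ell+2\kappa$. For $1\le i\le K$, set $t_i=g_i+\min\{b_i-Bx_i,\kappa\}$. Set $t_0=-\Gamma$, $t_{K+1}=\Lambda+\Gamma$ and $x_0=x_{K+1}=\ell$, and extend periodically. This determines the $d_i$. We have $d_1,d_{K+1}\ge\kappa$. For $2\le i\le K$, (7) gives
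$$d_i\ge a_i+c-Ax_i+\min\{b_i-Bx_i,\kappa\}\ge h(x_i).$$
The schedule is therefore ideal, and $\Pi=\Lambda+2\Gamma$.

We claim that
$$\tau(s)\le\sigma(s)+\kappa\qquad\text{whenever } s>0 \text{ and }\sigma(s)<\Lambda. \tag{11}$$
Let $i$ be the first index with $g_i\ge s$, and write $\sigma(s)=g_j+y$ with $i\le j\le K$ and $0\le y\le b_j$. Iterations $i,\dots,j$ cover all clients even if the last collection is cut at $y$. Pad them to $K_0$ iterations with zero durations. Since $i$ is not lucky, their total exponent exceeds $\ell$. Capping each exponent at $\ell$ and using (7), we get
$$p_j-p_i+\min\{x_j,y/B\}\ge\ell.$$
Hence $i^+\le j$. If $i^+=j$, then $\tau_i\le t_j+y$. If $i^+<j$, then $\tau_i\le t_j$. Since $\tau(s)\le\tau_i$ and $t_j\le g_j+\kappa$, (11) follows.

It remains to treat the ends of the frame. As $\sigma$ is nondecreasing, every $s\in(0,\Lambda)$ satisfies
$$\sigma(s)\wedge\Lambda-s\le\omega:=\sqrt{2I}=O(L^2).$$
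By (11), $\tau\le\omega+\kappa$ on $(-\Gamma,0]$, so this interval contributes $O(L^3)$ to $J$. The points $s\in(0,\Lambda)$ with $\sigma(s)\ge\Lambda$ lie in $[\Lambda-\omega,\Lambda)$. At these points, and on $[\Lambda,\Lambda+\Gamma]$, we use $\tau(s)\le\tau_{K+1}\le\Lambda+2\Gamma$. Their contribution to $J$ exceeds their contribution to $I$ by at most $2\Gamma(\omega+\Gamma)=O(L^3)$. On the rest of the frame, (11) loses at most $\kappa\Lambda$. ∎

Theorem 3 combines the three lemmas.

**Theorem 3.** *Every synchronous policy, causal or clairvoyant, has $W\ge F_n-O(\ln L)$, where*
$$F_n=\begin{cases}\frac{A+3B}2L,&A\ge B,\\ (A+B)L+\sqrt{2\kappa(B-A)L},&A<B.\end{cases}$$
*If its average age $\Delta$ is finite, then also*
$$W\ge\Big(A+B+\frac{Bc}{2\Delta}\Big)L-\Delta-O(\ln L). \tag{12}$$

**Proof:** Let $T$ be a multiple of $\Lambda$. By (1), $TW_T$ is at least the sum of $\mathbb EI$ over the frames in $[0,T)$. Only iterations with index at most $T/c$ generate updates before $T$. By Lemma 1, the expected fraction of frames that are not good is at most $\Lambda/(cn)=o(1/L)$.

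Every good frame has $I\ge(\gamma-O(1))\Lambda$. This follows from Lemmas 2 and 3 if $I\le3DL\Lambda$, and is immediate otherwise. Since $\gamma=F_n-O(\ln L)$, the first claim follows.

For (12), let $I_0$ be half the sum of the squared lengths of the $K+1$ pieces into which the $g_i$ cut a frame. The age of every client integrates to at least $I_0$ over the frame. Since $Ax_i\le g_i-g_{i-1}$ for $2\le i\le K$, the schedule of Lemma 3 has $\frac{A^2}2\sum x_i^2\le I_0+A^2\ell^2$. By the Cauchy–Schwarz inequality and $(\Lambda-I_0/\Delta)^2\ge0$,
$$\nu=K+1\ge\frac{\Lambda^2}{2I_0}\ge\frac\Lambda\Delta-\frac{I_0}{2\Delta^2}.$$
Lemma 3 and (8) now give
$$I\ge\Big(D+\frac{Bc}\Delta\Big)\ell\Lambda-\Big(1+\frac{Bc\ell}{2\Delta^2}\Big)I_0-O(\Lambda).$$
Generation times are at least $c$ apart, so $\Delta\ge c/2$ and the right side is at most $3DL\Lambda$. The bound therefore holds in every good frame, and the other frames lose only $o(1)$ per unit time. The average of $\mathbb EI_0/\Lambda$ over the frames is at most $\Delta_T$. Letting $T\to\infty$ proves (12). ∎

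Next, we show that the $(m,k)$ scheme meets this bound. Its iterations are i.i.d. Within an iteration, $a$, $b$ and the set of delivering clients are independent, and that set is a uniform $k$-subset. Let $Y=a+c+b$. The exponential order statistics used in [2] give
$$\mathbb Ea=A(H_n-H_{n-m}),\quad\mathbb Eb=B(H_m-H_{m-k}),\quad\operatorname{Var}Y\le\frac{\pi^2}6(A^2+B^2).$$

Let $C$ be the number of iterations, starting from iteration $i$, needed to hear from every client. For $s\in(g_{i-1},g_i]$, the cover time lies in the collection phase of iteration $i+C-1$. For $i\ge2$, the gap $g_i-g_{i-1}$ is distributed as $Y$. It is independent of $g_{i-1}$, of $C$, and of all durations after $g_i$. By (1) and the renewal reward argument,
$$\Big(\mathbb EC-\frac12\Big)\mathbb EY\le W\le\Big(\mathbb EC-\frac12\Big)\mathbb EY+\mathbb Eb+\frac{\operatorname{Var}Y}{2\mathbb EY}. \tag{13}$$
With $q=1-k/n$, we have
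$$1-(1-q^r)^n\le\Pr[C>r]\le nq^r. \tag{14}$$
The right side is a union bound. The left side, used only in Section V, holds because the indicators of a uniform $k$-subset are negatively associated [14].

**Theorem 4.** *The $(m,k)$ scheme has $W\le F_n+O(\ln L)$ with the following thresholds. If $A\ge B$, take $m=k=n$. If $A<B$, take*
$$n-m=\Big\lfloor\frac ADne^{-x}\Big\rfloor,\qquad m-k=\Big\lfloor\frac BDne^{-x}\Big\rfloor, \tag{15}$$
*where $x=(L+\ln L)/r$ and $r=\big\lceil\sqrt{(B-A)L/(2\kappa)}\,\big\rceil$.*

**Proof:** If $m=k=n$, then $C=1$, and (13) gives $W\le DH_n/2+BH_n+O(1)$, as required.

Now consider (15) with any $x\in[1,L/2]$. Then $q\le e^{-x}$. From $H_i-H_j\le\ln(i/j)$ for $i\ge j\ge1$, we get
$$\mathbb EY\le Dx+\kappa+O(n^{-1/2}),\qquad\mathbb Eb\le Bx+O(1). \tag{16}$$
For the stated $x$, (14) gives $\mathbb EC\le r+\sum_{i\ge r}ne^{-ix}\le r+2/L$. Substituting in (13),
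$$W\le\Big(r-\frac12\Big)(Dx+\kappa)+Bx+O(1)=DL+\kappa r+\frac{(B-A)L}{2r}+O(\ln L).$$
The choice of $r$ makes the two middle terms sum to $\sqrt{2\kappa(B-A)L}+O(1)$. ∎

**Corollary 2.** *Let $W_{m,k}$ be the stalest age of the $(m,k)$ scheme. No synchronous policy improves on $\min_{m,k}W_{m,k}$ by more than $O(\ln\ln n)$, while*
$$\lim_{n\to\infty}\frac{\min_{m,k}W_{m,k}}{W^*}=\begin{cases}\dfrac{A+3B}{A+B},&A\ge B,\\[2mm] \dfrac{A+B}B,&A<B.\end{cases}$$
*This limit lies in $(1,2]$ and equals $2$ exactly when $A=B$.*

**Proof:** Theorems 3 and 4 give $\min_{m,k}W_{m,k}=F_n+O(\ln L)$. We divide by the expression in Corollary 1. ∎

The leading constant of $F_n$ is at most $A+B$. By (12), synchronous policies with average age at most a fixed $\delta$ have a leading constant of at least $A+B+Bc/(2\delta)$. The bounded average age of [2] is thus incompatible with an optimal stalest age, even if the thresholds adapt.

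The order $1/\delta$ of this excess is right for large $\delta$. With a fixed $x\ge1$ in (15), [2, Theorem 1] gives $\Delta=O(x)$, while (13), (14) and (16) give $W\le(A+B+\kappa/x)L+O(x)$.

## V. Numerical Results

In this section, we evaluate the formulas above for $\mu=c=1$; no simulation is involved. For fixed ratios $\alpha=m/n$ and $\beta=k/m$ in $(0,1)$, (13) and (14) give
$$\lim_{n\to\infty}\frac WL=\frac{c-A\ln(1-\alpha)-B\ln(1-\beta)}{-\ln(1-\alpha\beta)}.$$
The table lists the limits of $W/\ln n$. Its first row of limits uses the ratios that [2] reports as optimal for the average age at $n=100$.

| $\lambda$ | 0.1 | 0.2 | 0.5 | 1 | 5 |
|---|---|---|---|---|---|
| $(m,k)$ reported in [2] | (72, 69) | (79, 75) | (86, 78) | (90, 79) | (97, 78) |
| Scheme with these ratios | 14.44 | 8.50 | 4.83 | 3.46 | 2.20 |
| Best synchronous policy | 6.5 | 4 | 2.5 | 2 | 1.2 |
| Fully asynchronous protocol | 10 | 5 | 2 | 1 | 1 |
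| Best protocol (pulsed) | 5.5 | 3 | 1.5 | 1 | 1 |

To leading order, waiting for all clients beats full asynchrony when $A>3B$, and the pulsed protocol beats both when $A>B$.

The conflict between the two ages is already visible at $n=100$ and $\lambda=1$. The pair $(90,79)$ has $\Delta\approx4.80$, but (13) and (14) give $W>17.5$. The pair $(100,100)$ has $\Delta\approx6.83$ and $W<11.1$.

## VI. Conclusion

For identical clients with exponential delays, instantaneous downlinks and no cap on concurrency, we determined the least age of the stalest client up to $O(\ln\ln n)$. The scheme of Buyukates and Ulukus is optimal to this accuracy among synchronous policies, including clairvoyant ones, but only with thresholds that give up its bounded average age. Leaving the synchronous class gains an asymptotic factor of at most $2$, and the pulsed protocol realizes the largest possible gain for all parameter values.

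These results concern timeliness only. The retuned $(m,k)$ scheme keeps the uniform client sampling of [2]. The pulsed protocol needs asynchronous aggregation, whose effect on convergence we have not analyzed.
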